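\documentclass[aps,nofootinbib,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{times}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Median Voter Theorem for Multidimensional Elections\\ Without Negative Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{When political opinions lie on a line, majority rule leads to the median voter~\cite{Black}. With several issues there is typically no opinion that withstands every majority vote~\cite{Plott,McKelvey}, and many substitutes for the median compete. Siegenfeld and Bar-Yam~\cite{SB} proposed judging an election by whether it contains \textit{negative representation}, a movement of the outcome against a change in a citizen's opinion. Here we show that this criterion nearly determines the election. We consider elections on $\R^d$ that are translationally invariant, depend only on the fraction of citizens holding each opinion, and elect any opinion shared by a strict majority. We prove that if such an election has no negative representation, then its outcome is a weighted sum of one-dimensional medians taken along axes, with weights that do not depend on the electorate. No continuity and no model of voting are assumed. If there are at least three issues and the outcome must lie in the convex hull of the opinions, or if there are at least two and the election is rotationally invariant, the weights are uniform. Up to tie-breaking in electorates of even size, a single election then remains: the average of the opinions weighted by their Owen-Shapley power indices.}

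May~\cite{May} showed that equal treatment and responsiveness leave only one way to choose between two alternatives. This manuscript seeks the corresponding statement for a multidimensional space of opinions. We work in the framework of Ref.~\cite{SB}, which treats the entire electoral process, including the entry of candidates, as a map from the opinions of the citizens to the opinion of the winner. That work proved that on a line instability forces negative representation, and it urged that reforms be assessed in this light. It also constructed one multidimensional election whose representation reproduces the Owen-Shapley index~\cite{OS}, and presented the index as a special case of a broader measure. We ask which elections avoid negative representation altogether, and find that under the conditions above this special case is the only one. The results are stated first. Complete proofs are in section~\ref{methods}, and earlier work is reviewed in section~\ref{review}.

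An \textit{electorate} is a finite, nonempty collection of opinions $x_1,\dots,x_N\in\R^d$, written $f=\sum_i\delta_{x_i}$. Throughout, $d\geq2$. An \textit{election} assigns an outcome $y[f]\in\R^d$ to every electorate, subject to
\begin{equation}
\label{invar}
y[f^c]=y[f]+c,\qquad y[Mf]=y[f],
\end{equation}
where $f^c$ is $f$ with every opinion shifted by $c\in\R^d$ and $M$ is any positive integer. The first condition is the translational invariance of Ref.~\cite{SB}. The second, \textit{replication invariance}, says that only proportions matter; it holds for the utility models studied there.

If one citizen's opinion moves by $c$ and the outcome moves by $\delta y$, the scalar representation of that change is $c\cdot\delta y/|c|^2$~\cite{SB}. An election therefore has \textit{no negative representation} if
\begin{equation}
\label{nonneg}
c\cdot\big(y[f_0+\delta_{x+c}]-y[f_0+\delta_x]\big)\geq0
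\end{equation}
for all $x$, $c$ and all opinions $f_0$ of the other citizens. The outcome is still allowed to move sideways. An election is \textit{majoritarian} if $y[f]=A$ whenever more than half of the citizens hold exactly the opinion $A$. This condition says nothing directly about an electorate in which no two citizens agree, and it is much weaker on its face than requiring that a Condorcet winner be elected.

On a line these conditions give the median at once. Raising every opinion below the median up to the median cannot lower the outcome, and it creates a majority there. The mirror argument gives the opposite bound. In higher dimensions, gathering a majority requires moves in many directions, and a move in one direction can undo the information gained from a move in another.

There is nevertheless a simple way to build examples. For $v$ on the unit sphere $S$, let $m_f^-(v)\leq m_f^+(v)$ be the lower and upper medians of the numbers $x_i\cdot v$. When $N$ is odd they coincide, and we write $m_f(v)$. Call a finite nonnegative measure $\mu$ on $S$ a \textit{weighting of axes} if it is invariant under $v\mapsto-v$ and
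\begin{equation}
\label{iso}
\int_S vv^{\mathsf T}d\mu(v)=I .
\end{equation}
Now find a median $m(v)$ along each axis and add up the results:
\begin{equation}
\label{formula}
y[f]=\int_S v\,m(v)\,d\mu(v),\qquad m_f^-\leq m\leq m_f^+ .
\end{equation}
With $m=\frac12(m_f^-+m_f^+)$ this rule is replication invariant, and \eqref{iso} makes it translationally invariant and majoritarian. It satisfies \eqref{nonneg}, because a move by $c$ changes $m(v)$ by an amount $\delta m(v)$ with $(c\cdot v)\,\delta m(v)\geq0$. Issue-by-issue voting is the case in which $\mu$ is concentrated on the coordinate axes. Our main result is that there are no other examples, apart from the choice of $m$ when medians are not unique.

\begin{theorem}
\label{main}
For every majoritarian election without negative representation there is a unique weighting of axes $\mu$ such that, for every electorate $f$, eq.~\eqref{formula} holds with some measurable $m$. In particular, $y[f]=\int v\,m_f(v)\,d\mu(v)$ whenever the number of citizens is odd. Every weighting of axes arises from such an election.
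\end{theorem}

Several properties that were not assumed follow for electorates of odd size. The outcome depends only on the median hyperplanes. It equals the Condorcet winner $A$ for Euclidean preferences whenever one exists, since then $m_f(v)=A\cdot v$. Each citizen's representation matrix $r_i=\partial y/\partial x_i$ is symmetric wherever it exists, since $y$ is the gradient of a convex function of $x_i$. The election is also stable: by \eqref{iso} and the Cauchy-Schwarz inequality, moving every opinion by at most $\epsilon$ moves the outcome by at most $\sqrt d\,\epsilon$.

It might seem that only an explicit symmetry assumption could fix $\mu$. With three or more issues, however, it is enough that the outcome lie in the convex hull of the opinions, which for Euclidean preferences is Pareto efficiency. For $N$ odd, the \textit{Owen-Shapley index} $\pi_i$ is the probability that citizen $i$ is the median along a uniformly random axis, shared equally among citizens with the same opinion. We write $dv$ for the uniform probability measure on $S$.

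\begin{theorem}
\label{unique}
Consider a majoritarian election without negative representation. Suppose that either (i) $d\geq3$ and the outcome always lies in the convex hull of the opinions, or (ii) the election commutes with rotations. Then $\mu$ is uniform, and for every electorate of odd size
\begin{equation}
\label{os}
y[f]=d\int_S v\,m_f(v)\,dv=\sum_{i=1}^N\pi_i\,x_i .
\end{equation}
If moreover the opinions are distinct, then $\tr r_i=d\,\pi_i$. Conversely, uniform $\mu$ with $m=\frac12(m_f^-+m_f^+)$ gives an election that commutes with rotations and whose outcome lies in the convex hull.
\end{theorem}

The point \eqref{os} is already known. It is the center of power of Owen and Shapley~\cite{OS}, the projection median of Durocher and Kirkpatrick~\cite{DK,BBT,DLS}, and the expected outcome of the random-basis election of Ref.~\cite{SB}. What is new is that it is forced. For three citizens at the vertices of a triangle, $\pi_i$ is the angle at $x_i$ divided by $180^\circ$. A majoritarian election that satisfies (i) or (ii) and departs from these weights on a single triangle must therefore represent someone negatively, in some electorate. This applies to the geometric median, which selects the obtuse vertex of a sufficiently flat triangle. It also applies to every majoritarian election that commutes with invertible affine maps, since such an election selects the centroid of a triangle.

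The proof of Theorem~\ref{main} studies citizens whose opinions recede to infinity. A minority has bounded influence, so the response of the outcome to a distant citizen is the gradient of a convex function of her direction. Having this form in many citizens at once is very restrictive: the outcome must split into a sum over axes, each term of which depends only on which side of that axis each distant citizen takes (section~\ref{axes}). Suitable arrangements of distant citizens then isolate one axis, so that \eqref{nonneg} can be applied axis by axis (section~\ref{local}). When just under half of the citizens are distant, this lets us run the one-dimensional argument on each axis (sections~\ref{flatness} and~\ref{measure}). Finally we bring the distant citizens back (section~\ref{return}).

These results describe what a reform would have to achieve in order to remove negative representation entirely while remaining majoritarian and satisfying \eqref{invar}. Apart from ties, its only freedom is the weight given to each axis, and with three or more issues Pareto efficiency removes that freedom too. For an election with a random winner, the same conclusions apply to the expected outcome, provided it exists and satisfies the hypotheses. The theorems concern elections defined on all of $\R^d$ with a fixed Euclidean metric. They do not classify the admissible ways of breaking ties, and they do not assert that competition among candidates would produce \eqref{os}.

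\renewcommand{\thesection}{S\arabic{section}}

\section{Methods}
\label{methods}

Throughout this section, $y$ is a majoritarian election without negative representation. The word \textit{distribution} means a generalized function on $S$, and $\pair{g}{\chi}$ is its value on a smooth test function, taken componentwise if $\chi$ is vector-valued. We write $g\geq0$ if $\pair{g}{\chi}\geq0$ for all $\chi\geq0$. Such a $g$ is a finite measure, and the inequality can be checked locally.

\subsection{Continuity and bounded influence}
\label{regularity}

Fix all opinions but one, and put $G(x)=y[f_0+\delta_x]$ and $W(a,b)=(G(a)-G(b))\cdot(a-b)$. Then
\begin{equation}
\label{strain}
0\leq W(a,b)\leq|a-b|^2 .
\end{equation}
The lower bound is \eqref{nonneg}. The upper bound uses the device of Ref.~\cite{SB}: moving one citizen by $c$ is the same as moving all the others by $-c$, one at a time, and then translating the electorate by $c$.

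Let $p=(1-s)p_0+sp_1$ with $0\leq s\leq1$, and let $\zeta=(1-s)G(p_0)+sG(p_1)-G(p)$. Expanding the right side shows that, for every $q$,
\[
\zeta\cdot(q-p)=W(q,p)+s(1-s)W(p_1,p_0)-(1-s)W(q,p_0)-sW(q,p_1).
\]
Taking $q-p$ in the direction of $\zeta$, with length $|p_1-p_0|$, and using \eqref{strain}, we get
\begin{equation}
\label{three}
|(1-s)G(p_0)+sG(p_1)-G(p)|\leq2|p_1-p_0| .
\end{equation}

\begin{lemma}
\label{bounded}
Fix $N$, an integer $N'$ with $N/2<N'\leq N$, and a bounded subset of $\R^d$. As a function of $N'$ opinions in this set, the outcome for $N$ citizens is bounded and uniformly continuous. The bound and the modulus of continuity do not depend on the other $N-N'$ opinions.
\end{lemma}

\begin{proof}
Take a simplex $\Sigma$ containing the unit neighborhood of the set, and fix the other opinions. Let $\Psi(x_1,\dots,x_{N'})$ be affine in each argument and agree with the outcome when all arguments are vertices of $\Sigma$. Applying \eqref{three} $d$ times for each citizen gives $|y-\Psi|\leq2N'd\operatorname{diam}\Sigma$ on $\Sigma^{N'}$. Since the election is majoritarian, this bounds $\Psi(A,\dots,A)$ for $A\in\Sigma$, independently of the other opinions.

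The map $\Psi$ is symmetric. Symmetric multi-affine maps form a finite-dimensional space, and by polarization each is determined by its values on the diagonal. Hence $\Psi$, and with it $y$, is bounded on $\Sigma^{N'}$ independently of the other opinions.

Finally, \eqref{three} gives $|G(x+c)-G(x)|\leq\frac12|G(x+2c)-G(x)|+4|c|$. Iterating until the displacement has length between $\frac12$ and $1$ gives the modulus $O(|c|\log(1/|c|))$ in each opinion.
\end{proof}

\begin{lemma}
\label{paired}
Suppose an electorate consists of one or more citizens at $A$, together with pairs of citizens such that $A$ lies on the closed segment joining the members of each pair. Then the outcome is $A$.
\end{lemma}

\begin{proof}
Take $A=0$. After replication we may assume that there are $p$ pairs and at least $2d$ unpaired citizens at $0$. By continuity (Lemma~\ref{bounded} with $N'=N$) we may rotate each pair slightly about $0$. We can thus assume that no hyperplane through $0$ contains more than $d-1$ of the pairs whose members are both nonzero.

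Suppose $y\neq0$. If some citizen has $x\cdot y<0$, move her to $0$. By \eqref{nonneg}, the new outcome $y'$ satisfies $x\cdot y'\leq x\cdot y<0$, so $y'\neq0$. Repeat with the new outcome for as long as possible. At the end the outcome is nonzero, and all citizens not at $0$ lie in one closed half-space whose boundary contains $0$. There are at most $p+d-1$ of them, out of at least $2p+2d$ citizens. A strict majority is therefore at $0$, which is a contradiction.
\end{proof}

\subsection{Citizens at infinity}
\label{infinity}

From here through section~\ref{return}, the total population $N$ is even. A \textit{state} is a collection $f$ of $N-k$ \textit{near} citizens, where $0\leq k<N/2$. The other $k$ citizens are \textit{distant} and occupy slots $1,\dots,k$.

Suppose $G:\R^d\to\R^d$ is bounded and \textit{monotone}, meaning that $(G(a)-G(b))\cdot(a-b)\geq0$. The function $h(u)=\sup_xu\cdot G(x)$ is convex, Lipschitz and positively homogeneous. For $u\in S$ and $c\in\R^d$, monotonicity shows that every limit point $\xi$ of $G(Ru+c)$ as $R\to\infty$ has $u\cdot\xi\geq u\cdot G(x)$ for all $x$. Also $u'\cdot\xi\leq h(u')$ for all $u'$. Thus $\xi$ is a subgradient of $h$ at $u$, and for almost every $u\in S$,
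\begin{equation}
\label{radial}
\lim_{R\to\infty}G(Ru+c)=\nabla h(u),\qquad u\cdot\nabla h(u)\geq u\cdot G(x)\quad\text{for all }x.
\end{equation}

For smooth probability densities $\nu_1,\dots,\nu_k$ on $S$, define
\begin{equation}
\label{Ydef}
Y_f(\nu_1,\dots,\nu_k)=\lim_{R_k\to\infty}\cdots\lim_{R_1\to\infty}\int y\Big[f+\sum_j\delta_{R_ju_j}\Big]\prod_j\nu_j(u_j)\,du_j .
\end{equation}
The integrand is bounded by Lemma~\ref{bounded}. Averaging over the first $j-1$ slots and taking their limits leaves a bounded measurable function that is monotone in each remaining opinion. The $j$th limit therefore exists by \eqref{radial} and dominated convergence. We do not assume that $Y_f$ is symmetric in its slots.

The form $Y_f$ extends multilinearly to signed densities, with $|Y_f|\leq C\prod_j\|\nu_j\|_1$. For probability densities it is monotone in each near citizen, it equals $A$ if all near citizens are at $A$, and it satisfies $Y_{f^c}=Y_f+c$, because the limit in \eqref{radial} does not depend on $c$.

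Let $f'=f+\delta_x$ be the state in which the citizen of slot $j$ has become a near citizen at $x$, the other slots keeping their order. Let $\nu$ denote probability densities for those other slots, and let $\rho$ be a smooth probability density with mean $t=\int u\rho(u)\,du$. Applying the inequality in \eqref{radial} at the $j$th limit gives
\begin{equation}
\label{push}
t\cdot Y_{f'}(\nu)\leq\sum_{a=1}^d\big[Y_f(\nu;u_a\rho)\big]_a ,
\end{equation}
where $u_a\rho$ is placed in slot $j$.

\subsection{Decomposition into axes}
\label{axes}

Let $H\nu(v)=\int\sign(u\cdot v)\nu(u)\,du$. For a sign vector $\sigma\in\{+,-\}^k$, the probability that $\sign(u_j\cdot v)=\sigma_j$ for every $j$ is the smooth function
\[
P_\sigma(v)=\prod_j\tfrac12\big(1+\sigma_jH\nu_j(v)\big).
\]

\begin{lemma}
\label{decomp}
For every state $f$ there are distributions $g_\sigma$ with $g_{-\sigma}(-v)=-g_\sigma(v)$, and $L^1$-bounded linear maps $\psi_j$ that vanish on constants and on odd functions, such that for all smooth probability densities
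\begin{equation}
\label{additive}
Y_f(\nu_1,\dots,\nu_k)=\sum_j\psi_j(\nu_j)+\sum_\sigma\pair{g_\sigma}{vP_\sigma}.
\end{equation}
The $\psi_j$ are unique. The $g_\sigma$ are unique up to adding to all of them the same odd distribution $\omega$ with $\pair{\omega}{v}=0$.
\end{lemma}

We call $(g_\sigma)$ a \textit{decomposition} of the state. Two decompositions of one state that agree for a single $\sigma$ agree for all $\sigma$.

\begin{proof}
We first construct an operator $\K$ that inverts $H$ on odd functions. Let $\Phi(x)=e^{-|x|^2/2}$. For a homogeneous polynomial $\phi$ of degree $\ell\geq1$, put
\[
\K\phi(u)=c_\ell\int_0^\infty[\phi(\partial)\Phi](ru)\,r^{d-1}dr ,
\]
where $c_1,c_2\neq0$ and $c_{\ell+2}=-c_\ell/\ell$. Put $\K1=0$. For every $\ell\geq0$, the function $F=\phi(\partial)\Phi$ satisfies $\nabla^2F=-\nabla\cdot(xF)-\ell F$, and the divergence term has zero radial integral. Hence $\K(|v|^2\phi)=\K\phi$, so $\K$ is well defined on polynomials restricted to $S$.

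For harmonic $\phi$ we have $\phi(\partial)\Phi=(-1)^\ell\phi\Phi$. So $\K$ multiplies spherical harmonics of degree $\ell\geq1$ by a nonzero number, whose modulus is comparable to $\Gamma(\frac{\ell+d}2)/\Gamma(\frac\ell2)$ and hence to $\ell^{d/2}$. It follows that $\K$ extends continuously to $C^\infty(S)$, preserves parity, and is a bijection on smooth functions of mean zero.

In the integral of $\sign(v\cdot x)\,\phi(\partial)\Phi$ over $\R^d$, every term with a derivative perpendicular to $v$ vanishes. Thus $H\K\phi=b_\ell\phi$ for a constant $b_\ell$, with $b_{\ell+2}=b_\ell$ and $b_1\neq0$. Choose $c_1$ so that $b_1=1$. Then $\K$ and $H$ are inverse to each other on odd functions.

Now fix a nonempty set $J$ of slots, labeled $1,\dots,l$ for convenience. Let $T_a(\phi_1,\dots,\phi_l)$ be the $a$th component of $Y_f$ with $\K\phi_j$ in the slots of $J$ and the constant $1$ in the others. For $h$ as in \eqref{radial} and homogeneous $\phi$, the integral $\int_S\partial_ah\,\K(v_b\phi)\,du$ is a multiple of $\int_{\R^d}\partial_ah\,\partial_b\phi(\partial)\Phi\,dx$, with a factor depending only on $d$ and the degree. Integration by parts shows that this is symmetric in $a$ and $b$. The symmetry survives the remaining averages and limits in \eqref{Ydef}, so in each slot
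\begin{equation}
\label{swap}
T_a(\dots,v_b\phi,\dots)=T_b(\dots,v_a\phi,\dots).
\end{equation}
For monomials, \eqref{swap} exchanges the index $a$ with any one factor, and these exchanges generate all permutations of the indices. Consequently, for homogeneous $\phi_j$ of given positive degrees, $T_a(\phi_1,\dots,\phi_l)$ is a linear function of the product $v_a\phi_1\cdots\phi_l$. It is also unchanged when any $\phi_j$ is multiplied by $|v|^2$.

If $l\geq2$ and one of the polynomials, say $\phi_1$, has even degree $\ell$, then
\[
T_a(\phi_1,\phi_2,\dots)=T_a(\phi_1,|v|^\ell\phi_2,\dots)=T_a(|v|^\ell,\phi_1\phi_2,\dots)=0 .
\]
If all degrees are odd, any two lists of degrees can be made equal by inserting factors $|v|^2$. Therefore $T_a(\phi_1,\dots,\phi_l)=\pair{\beta_J}{v_a\phi_1\cdots\phi_l}$, where $\beta_J$ is the distribution of parity $(-1)^{l+1}$ defined, on test functions of that parity, by
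\begin{equation}
\label{beta}
\pair{\beta_J}{\chi}=\sum_{a,b_2,\dots,b_l}T_a(v_av_{b_2}\cdots v_{b_l}\chi,\,v_{b_2},\dots,v_{b_l}).
\end{equation}
By density of polynomials, both conclusions hold for smooth even and odd functions.

Write each $\nu_j$ as the sum of $1$, its odd part $\K H\nu_j$, and an even function of mean zero, and expand $Y_f$. An even function of mean zero contributes only when all other slots contain $1$, and this contribution is $\psi_j(\nu_j)$. The remaining terms sum to $\sum_J\pair{\beta_J}{v\prod_{j\in J}H\nu_j}$, where $\beta_\emptyset$ is the function $d\,v\cdot Y_f(1,\dots,1)$. This is \eqref{additive} with $g_\sigma=\sum_J\beta_J\prod_{j\in J}\sigma_j$. Conversely, any family $(g_\sigma)$ with the stated parity has such an expansion, and $\psi_j$ and the $\beta_J$ with $J\neq\emptyset$ are recovered from $Y_f$ as above. This gives the uniqueness statement.
\end{proof}

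We will use two consequences. First, one slot can serve as a probe. Single out slot $j$, let $\tau$ range over sign vectors of the other slots, and write $\tau\pm$ for $\tau$ with a sign inserted in slot $j$. Placing an even function $p$ of mean zero in slot $j$ gives $\psi_j(p)$. Placing $p_\chi=\K\big(\chi(v)-\chi(-v)\big)$ there gives, by parity,
\begin{equation}
\label{probe}
\sum_\tau\pair{g_{\tau+}-g_{\tau-}}{v\chi P_\tau}.
\end{equation}
Note that if $\pair{g}{v\chi}=0$ for all $\chi$ supported in an open set, then $g=0$ there.

Second, distant citizens can be made to move in blocks. Divide the slots into groups, give each group an independent random rotation $Q$ with a smooth density on $SO(d)$, and let $u_j=Qz_j$ for fixed unit vectors $z_j$, which may coincide. We call this a \textit{block law}, and define $P_\sigma(v)$ and the marginal densities $\nu_j$ from it. A slot that forms a group by itself can have any smooth probability density.

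Replace the $z_j$ by independent random vectors with smooth densities concentrated near them. The result is a mixture of the product laws used in \eqref{additive}. As the concentration increases, its $P_\sigma$ and its marginals converge in $C^\infty(S)$ to those of the block law, because averaging over $Q$ maps $L^1(S)$ continuously into $C^\infty(S)$ and $Qz$ has a density that is smooth jointly in $z$ and its argument. Hence any weak linear inequality among expressions such as \eqref{additive} and \eqref{probe} that holds for these product laws holds for the block law.

\subsection{Isolating a single axis}
\label{local}

Let $|\sigma|$ be the number of plus signs in $\sigma$, which we call its \textit{count}. Let $\Gamma$ be a finite set of integers. A family $(D_\sigma)$ is \textit{flat off} $\Gamma$ if $D_\sigma=D_{\sigma'}$ whenever $|\sigma|\notin\Gamma$ and $\sigma'$ differs from $\sigma$ in one slot. A state is flat off $\Gamma$ if all its $\psi_j$ vanish and its decompositions are flat off $\Gamma$. A block law \textit{avoids} $\Gamma$ if $P_\sigma=0$ whenever $|\sigma|\in\Gamma$.

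\begin{lemma}
\label{localize}
Let $\Gamma=k-\Gamma$ have at most $\kappa\geq1$ elements, and let $k$ exceed a threshold depending only on $\kappa$ and $d$. Let $(D_\sigma)$ be distributions that are flat off $\Gamma$ and satisfy $D_{-\sigma}(-v)=D_\sigma(v)$. Suppose that $\Lambda=\sum_\sigma\pair{D_\sigma}{P_\sigma}$ is nonnegative for every block law and is zero for those that avoid $\Gamma$. Then there is a distribution $D_*$ with $D_\sigma\geq D_*$ for all $\sigma$, and with equality when $|\sigma|\notin\Gamma$.
\end{lemma}

\begin{proof}
Let $L=\kappa+1$. We show that $D_\sigma\geq D_\tau$ if $|\tau|\notin\Gamma$ and $\sigma$ differs from $\tau$ in at most $L$ slots.

There is a sign $s$ that both vectors take on at least $(k-L)/2$ common slots. Choose a positive integer $b\leq d\kappa(2L+1)+1$ such that each of the numbers $|\tau|-sib$, for $i=1,\dots,d$, is at distance more than $L$ from $\Gamma$. This is possible because at most $d\kappa(2L+1)$ values of $b$ are excluded. For large $k$ we can choose $d$ disjoint blocks of $b$ slots among those common slots.

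Fix $v_0\in S$, and choose linearly independent unit vectors $z_1,\dots,z_d$ such that $C=\{v\in S:z_i\cdot v>0\text{ for all }i\}$ is a small simplex around $v_0$. Put the $i$th block at $sz_i$ and every other slot $j$ at $\sigma_jv_0$, and rotate them all by one random $Q$. Before rotation, the sign vector at almost every $v$ with $v\cdot v_0>0$ is $\sigma^F$, obtained from $\sigma$ by reversing a set $F$ of blocks. Here $F=\emptyset$ exactly when $v\in C$. At $-v$ the sign vector is $-\sigma^F$. Hence
\[
\Lambda=2\sum_F\pair{D_{\sigma^F}}{\Pi_F},
\]
where $\Pi_F(v)$ is the probability that $Q^{-1}v$ lies in the part of the hemisphere around $v_0$ that corresponds to $F$.

Build the same law from $\tau$. It has the same functions $\Pi_F$, and it avoids $\Gamma$, so its $\Lambda$ is zero. For $F\neq\emptyset$, the choice of $b$ and flatness give $D_{\sigma^F}=D_{\tau^F}$. Subtracting yields $\pair{D_\sigma-D_\tau}{\Pi_\emptyset}\geq0$. As $C$ shrinks to $v_0$, the function $\Pi_\emptyset$ divided by the measure of $C$ converges in $C^\infty$ to the density of $Qv_0$. That density is an arbitrary smooth probability density, so $D_\sigma\geq D_\tau$.

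If both counts are outside $\Gamma$, we get equality. Any two sign vectors with counts outside $\Gamma$ are joined by a chain of such steps: change the count monotonically, which meets $\Gamma$ at most $\kappa$ times, and then exchange signs two at a time. Finally, every $\sigma$ is within $\kappa$ changes of a vector whose count is outside $\Gamma$.
\end{proof}

The next lemma says that, along each axis, a near citizen's effect lies between those of a citizen at $-\infty$ and a citizen at $+\infty$.

\begin{lemma}
\label{compare}
Let $f$ be a state with $k$ distant citizens that is flat off a set $\Gamma$ of at most $\kappa$ elements, and let $(g_\sigma)$ be a decomposition of it. Let $k$ exceed a threshold depending only on $\kappa$ and $d$. Then for every $x$ and every slot $j$, the state $f'=f+\delta_x$ has all $\psi_i=0$ and has a decomposition with
\begin{equation}
\label{between}
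g_{\tau-}\leq g'_\tau\leq g_{\tau+}\qquad\text{for all }\tau\in\{+,-\}^{k-1},
\end{equation}
where the extra sign is inserted in slot $j$.
\end{lemma}

\begin{proof}
Put $\bar g_\tau=\frac12(g_{\tau+}+g_{\tau-})$ and $\lambda_\tau=\frac12(g_{\tau+}-g_{\tau-})$, so that $\lambda_\tau=0$ for $|\tau|\notin\Gamma$. The difference $E=Y_{f'}-\sum_\tau\pair{\bar g_\tau}{vP_\tau}$ has the form \eqref{additive}, with the $\psi_i$ of $f'$ and with some distributions $e_\tau$. Inequality \eqref{push} becomes
\begin{equation}
\label{Ebound}
t\cdot E\leq\sum_\tau\pair{\lambda_\tau}{a_\rho P_\tau},\qquad a_\rho(v)=\int|u\cdot v|\,\rho(u)\,du ,
\end{equation}
where $a_\rho$ is smooth. This holds for all block laws and all $\rho$. If the law avoids $\Gamma$, the right side is zero. Since $t$ can point in any direction, $E=0$ for such laws.

Let $\Gamma'$ be the set of integers within distance $1$ of $\Gamma\cup(k-1-\Gamma)$. Take $\tau$ with $|\tau|\notin\Gamma'$, a slot $i$, and $v_0\in S$. Let slot $i$ form its own group, with an arbitrary density. Put each other slot $l$ at $\tau_lv_0$, in a single group whose rotation is close to the identity. This law avoids $\Gamma$, so $E=0$ whatever the density in slot $i$. Probing with even functions gives $\psi_i=0$. Probing with $p_\chi$, for $\chi$ supported near $v_0$, leaves a single term in \eqref{probe} and shows that $e_\tau$ is unchanged near $v_0$ when sign $i$ is reversed. Thus $(e_\tau)$ is flat off $\Gamma'$.

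Lemma~\ref{localize} now applies, with $k-1$ slots and the set $\Gamma'$, to $D_\tau=a_\rho\lambda_\tau-(t\cdot v)e_\tau$. It shows that $(t\cdot v)e_\tau$ is the same for all $\tau$ with $|\tau|\notin\Gamma'$. As $t$ is arbitrary, these $e_\tau$ have a common value $\omega$. It is odd by parity, and $\pair{\omega}{v}=0$ because $E=0$ on laws avoiding $\Gamma'$. The lemma also gives $(t\cdot v)(e_\tau-\omega)\leq a_\rho\lambda_\tau$ for every $\tau$. If $\rho$ is supported near $\pm v_0$, then $a_\rho=\pm t\cdot v>0$ near $v_0$. Hence $-\lambda_\tau\leq e_\tau-\omega\leq\lambda_\tau$ everywhere, and $g'_\tau=\bar g_\tau+e_\tau-\omega$ is the required decomposition.
\end{proof}

\subsection{Flatness when nearly half of the citizens are distant}
\label{flatness}

To use Lemma~\ref{compare}, we need flatness off a set whose size does not grow with $N$. We obtain it by letting distant citizens cancel near ones. The distinct opinions of the near citizens will be called \textit{positions}.

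\begin{lemma}
\label{flat}
Let $k=N/2-1$ and $k>2\cdot3^n$. Every state with at most $n$ positions is flat off a set of at most $4(2n^2+1)^n$ integers.
\end{lemma}

\begin{proof}
Let $w_B$ be the number of citizens at position $B$, so that $\sum_Bw_B=k+2$. Define
\[
\Gamma_r=\Big\{\sum_Bc_Bw_B-i\ :\ c_B\in\mathbb Z,\ |c_B|\leq r,\ i\in\{1,2\}\Big\}.
\]
A \textit{tie} at $v$ is an unordered pair of distinct positions with the same projection on $v$. Let $O_r$ be the open set of $v$ with fewer than $r$ ties. Fix a slot $j$, and write $\Delta_\tau=g_{\tau+}-g_{\tau-}$. We prove by induction on $r$ that
\begin{equation}
\label{strata}
\Delta_\tau=0\text{ on }O_r\quad\text{whenever }|\tau|\notin\Gamma_r .
\end{equation}
This is vacuous for $r=0$. Assume it for $r$. Let $q=|\tau|\notin\Gamma_{r+1}$, and let $v_0$ have exactly $r$ ties. It suffices to show that $\Delta_\tau=0$ near $v_0$.

List the near citizens in increasing order of projection on $v_0$, keeping those at one position together. Since $q\notin\Gamma_1$, the citizens of ranks $q+1$, $q+2$ and $q+3$ share a position $A$. Match the $q$ plus slots of $\tau$ with the first $q$ citizens, its $k-1-q$ minus slots with the last $k-1-q$, and slot $j$ with one of the three in between. Two citizens at $A$ remain unmatched. The $w_B$ slots matched with a position $B\neq A$ have a common sign $s_B$, and $s_B(A-B)\cdot v_0\geq0$.

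For small $\eta>0$, consider the following block law on the slots other than $j$. The slots matched with $B\neq A$ point along $A-B+\eta s_Bv_0$. A slot $l$ matched with $A$ points along $\tau_lv_0$. All are rotated by one $Q$ within $\eta$ of the identity.

In the product laws that approximate this law, and for large radii in \eqref{Ydef}, moving each near citizen by $O(\eta)$ puts $A$ on the segment joining her to her distant partner. Citizens at $A$ need not move, so the direction in slot $j$ is unrestricted. By Lemmas~\ref{bounded} and~\ref{paired}, the outcome is within $\varepsilon(\eta)$ of $A$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. A function $p$ of mean zero in slot $j$ therefore gives a value of size at most $\varepsilon(\eta)\|p\|_1$. For even $p$ this proves $\psi_j=0$; the construction can be carried out for at least one $\tau$, because $k>|\Gamma_1|$. For $p=p_\chi$ it gives
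\begin{equation}
\label{small}
\Big|\sum_{\tau'}\pair{\Delta_{\tau'}}{v\chi P_{\tau'}}\Big|\leq\varepsilon(\eta)\|p_\chi\|_1 .
\end{equation}

Let $V$ be a small closed cap around $v_0$, independent of $\eta$, on which no new ties occur. Let $Z$ be the compact set of points of $V$ that retain all $r$ ties, so that $V\setminus Z\subset O_r$. On $Z$, the number $(A-B+\eta s_Bv_0)\cdot v$ is nonzero and has sign $s_B$. So if $Q$ is close enough to the identity, $P_\tau=1$ on a neighborhood of $Z$.

Every $\tau'$ that occurs on $V$ is obtained from $\tau$ by reversing whole blocks of sizes $w_B$. Hence $|\tau'|\notin\Gamma_r$, and $\Delta_{\tau'}=0$ on $O_r$. This includes $\tau'=\tau$. For $\chi$ supported in the interior of $V$, the sum in \eqref{small} is therefore exactly $\pair{\Delta_\tau}{v\chi}$. Letting $\eta\to0$ shows that it vanishes, which completes the induction.

Since $O_{n^2}=S$, the state is flat off $\Gamma_{n^2}\cup(\Gamma_{n^2}+1)$.
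\end{proof}

\subsection{The weighting of axes}
\label{measure}

For a state $f$ and a sign vector $\sigma$, form the list of $N$ values consisting of the projections $x_i\cdot v$ of the near citizens, $|\sigma|$ copies of $+\infty$, and $k-|\sigma|$ copies of $-\infty$. Let $m^-_{f,\sigma}(v)$ and $m^+_{f,\sigma}(v)$ be its entries of ranks $N/2$ and $N/2+1$. They are finite and continuous in $v$. We say that $f$ \textit{follows} $\mu$ if all its $\psi_j$ vanish and it has a decomposition with
\begin{equation}
\label{follows}
m^-_{f,\sigma}\,\mu\leq g_\sigma\leq m^+_{f,\sigma}\,\mu\qquad\text{for all }\sigma .
\end{equation}
Since $\mu$ is even, the lower bounds follow from the upper bounds under $(\sigma,v)\mapsto(-\sigma,-v)$.

\begin{lemma}
\label{base}
Let $n\geq3$, let $N$ exceed a threshold depending only on $n$ and $d$, and let $k=N/2-1$. There is a weighting of axes $\mu$ that is followed by every state with $k$ distant citizens and at most $n$ positions.
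\end{lemma}

\begin{proof}
By Lemma~\ref{flat}, each state with $k$ distant citizens and at most $n+2$ positions is flat off a set of at most $\kappa$ integers, where $\kappa$ does not depend on $N$. We proceed in four steps.

\textit{Moving one near citizen.} Let $f=f_0+\delta_x$ and $f'=f_0+\delta_{x'}$ be two such states, and fix a decomposition $g$ of $f$ and a slot $j$. Apply Lemma~\ref{compare} to each of them, in both cases arriving at the state $f_0+\delta_x+\delta_{x'}$. The two resulting decompositions of that state differ by some $\omega$, which we absorb into the decomposition $g'$ of $f'$. There is then a single family $g''$ with $g_{\tau-}\leq g''_\tau\leq g_{\tau+}$ and $g'_{\tau-}\leq g''_\tau\leq g'_{\tau+}$.

It follows that every $g'_\sigma-g_\sigma$ is a finite signed measure, and that it vanishes for all but at most $2\kappa$ values of $|\sigma|$. We say that $g'$ is \textit{aligned} with $g$. For $k>8\kappa$, any decomposition of $f'$ that agrees with $g$ outside at most $6\kappa$ counts must equal $g'$, since it agrees with $g'$ for some $\sigma$. In particular $g'$ does not depend on $j$, so
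\begin{equation}
\label{flip}
g_{\tau-}\leq g'_{\tau+}\qquad\text{for every slot }j\text{ and every }\tau .
\end{equation}
Moreover, $(x'-x)\cdot(Y_{f'}-Y_f)\geq0$. Apply Lemma~\ref{localize} to $D_\sigma=((x'-x)\cdot v)(g'_\sigma-g_\sigma)$, with the exceptional counts enlarged by their neighbors and reflections. Here $D_*=0$, so
\begin{equation}
\label{axismono}
\big((x'-x)\cdot v\big)(g'_\sigma-g_\sigma)\geq0\qquad\text{for all }\sigma .
\end{equation}

\textit{Aligning all states at once.} Label the near citizens. Give the state in which all are at the origin the decomposition $g=0$. For a labeled state with at most $n+1$ positions, move the citizens from the origin to their places in the order of their labels, aligning at each step. This assigns a decomposition to the state.

If two such states differ only in the opinion of citizen $i$, their assigned decompositions are aligned. Indeed, the two paths coincide before step $i$, and from then on they differ only in citizen $i$. If their decompositions are equal or aligned before a step, then after it they agree outside at most $6\kappa$ counts, and so are aligned.

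\textit{Unanimous states.} If all near citizens are at $A$, then $Y_f=A$. By the uniqueness in Lemma~\ref{decomp}, the assigned decomposition does not depend on $\sigma$. Call it $\gamma_A$. It is an odd finite signed measure with $\pair{\gamma_A}{v}=A$, and \eqref{axismono} gives $(A\cdot v)\gamma_A\geq0$.

Translate the path that defines $\gamma_A$ by $c$, and add $\gamma_c$ to every decomposition along it. Since $Y_{f^c}=Y_f+c$, the result is an aligned sequence of decompositions starting from $\gamma_c$. It therefore consists of the assigned decompositions, and $\gamma_{A+c}=\gamma_A+\gamma_c$.

For rational $A$ we can thus write $\gamma_A=(A\cdot\xi(v))\mu_0$, with one finite measure $\mu_0$ and one vector-valued density $\xi$. For $\mu_0$-almost every $v$, we have $(A\cdot v)(A\cdot\xi(v))\geq0$ for all rational $A$, which forces $\xi(v)$ to be a nonnegative multiple of $v$. Hence
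\[
\gamma_A=(A\cdot v)\,\mu\qquad\text{for }A\in\mathbb Q^d
\]
for a finite measure $\mu\geq0$. It is even because each $\gamma_A$ is odd, and $\pair{\gamma_A}{v}=A$ gives \eqref{iso}.

\textit{The one-dimensional argument.} Let $f$ have at most $n$ positions, label it, and fix $\sigma$, $v_0$ and $\epsilon>0$. Put $m_0=m^+_{f,\sigma}(v_0)$, and choose a rational $A$ with $m_0<A\cdot v_0<m_0+\epsilon$. Move every near citizen with $x\cdot v_0\leq m_0$ to $A$. By \eqref{axismono}, these moves can only increase $g_\sigma$ in a neighborhood of $v_0$.

At most $N/2-1=k$ entries of the list exceed $m_0$, and $|\sigma|$ of them are distant. So at most $k-|\sigma|$ near citizens remain to be moved, and $k-|\sigma|$ is the number of minus signs. Move each of them to $A$ while changing one minus sign to a plus. By \eqref{flip}, this too can only increase the distribution. We end at $\gamma_A$, so near $v_0$
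\[
g_\sigma\leq(A\cdot v)\,\mu\leq(m^+_{f,\sigma}+\epsilon)\,\mu .
\]
As $v_0$ and $\epsilon$ were arbitrary, \eqref{follows} holds.
\end{proof}

\subsection{Returning from infinity}
\label{return}

We now prove the existence of $\mu$ in Theorem~\ref{main}. Fix $n\geq3$, a large even $N$, and the measure $\mu$ of Lemma~\ref{base}.

For a state $f$ with $k$ distant citizens and at most $n$ positions, let $\Gamma(f)$ be the set of integers $q$ for which $N/2-k+q$ is within distance $2$ of a sum of a subset of the multiplicities $w_B$. It has at most $5\cdot2^n$ elements. If $|\sigma|\notin\Gamma(f)$, then for every $v$ the entries of ranks $N/2-1,\dots,N/2+2$ in the list are equal. The two medians then coincide, and they are unchanged if any one entry is altered. In particular, a state that follows $\mu$ is flat off $\Gamma(f)$.

Let $k_0>5\cdot2^n$ exceed the threshold of Lemma~\ref{compare} for $\kappa=5\cdot2^n$. It depends only on $n$ and $d$, and we take $N/2-1\geq k_0$. We claim that all states with at most $n$ positions and with $k_0\leq k\leq N/2-1$ distant citizens follow $\mu$. The case $k=N/2-1$ is Lemma~\ref{base}.

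Suppose the claim holds for some $k>k_0$, and let $f'$ have $k-1$ distant citizens and at most $n$ positions. For each position $x$ of $f'$, apply Lemma~\ref{compare} to $f'-\delta_x$. It shows that the $\psi_i$ of $f'$ vanish, and it gives a decomposition $g^x$ of $f'$ with
\begin{equation}
\label{descent}
m^-_{f'-\delta_x,\,\tau-}\,\mu\leq g^x_\tau\leq m^+_{f'-\delta_x,\,\tau+}\,\mu .
\end{equation}
For $|\tau|\notin\Gamma(f')$, both bounds equal $m^+_{f',\tau}\,\mu$, whatever $x$ is. Such a $\tau$ exists, so all the $g^x$ are one decomposition $g'$. By \eqref{descent} it consists of measures, and so
\[
g'_\tau\leq\Big(\min_x m^+_{f'-\delta_x,\,\tau+}\Big)\mu .
\]
Given $v$, choose $x$ to maximize $x\cdot v$. The highest near citizen has rank $N-|\tau|\geq N/2+2$, so sending her to $+\infty$ leaves the upper median unchanged. The minimum is thus at most $m^+_{f',\tau}(v)$, and $f'$ follows $\mu$. This proves the claim. The exceptional set does not grow during the induction, because \eqref{follows} is recovered exactly at each step.

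Now take $N$ to be a large multiple of $(2k_0+2)\,n!$, and let $f$ be any electorate of at most $n$ citizens. Some replica $Mf$ has $N$ citizens, with $M\geq2k_0+2$. Altering $k_0$ of its projections leaves both medians in the interval $[m_f^-(v),m_f^+(v)]$.

Fix a unit vector $t_0$. Make $k_0$ citizens of $Mf$ distant, one at a time, each with a density $\rho$ supported within $\epsilon$ of $t_0$. By \eqref{push} and boundedness, each step lowers $t_0\cdot Y$ by at most $O(\epsilon)$. The final state follows $\mu$, and $\sum_\sigma P_\sigma=1$. Letting $\epsilon\to0$ and using $y[f]=y[Mf]$, we obtain
\begin{equation}
\label{support}
t_0\cdot y[f]\leq\int_S\max\big\{(t_0\cdot v)\,m_f^-(v),\ (t_0\cdot v)\,m_f^+(v)\big\}\,d\mu(v).
\end{equation}

So far $\mu$ depends on $n$. By \eqref{iso} its total mass is $d$, so a subsequence of these measures converges weakly, as $n\to\infty$, to a weighting of axes. The integrand in \eqref{support} is continuous, so the limit satisfies \eqref{support} for every electorate and every $t_0$. The right side of \eqref{support} is the support function of the compact convex set $\{\int v\,m\,d\mu:m_f^-\leq m\leq m_f^+\}$. Hence $y[f]$ belongs to this set, which is \eqref{formula}.

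\subsection{Uniqueness and the Owen-Shapley index}
\label{uniqueness}

The measure $\mu$ can be read off from electorates of three citizens. For unit vectors $z$ and $u$, eq.~\eqref{formula} and dominated convergence give
\begin{equation}
\label{xi}
\xi(z,u)\equiv\lim_{R\to\infty}\Big(y[\delta_0+\delta_z+\delta_{Ru}]+y[\delta_0+\delta_{-z}+\delta_{Ru}]\Big)=\int_S v\,|z\cdot v|\sign(u\cdot v)\,d\mu(v),
\end{equation}
with $\sign0=0$. The election therefore determines
\[
b(z,u)=u\cdot\xi(z,u)=\int_S|z\cdot v|\,|u\cdot v|\,d\mu(v).
\]
An even finite measure $\lambda$ on $S$ is determined by the function $u\mapsto\int|u\cdot v|\,d\lambda(v)$; this is the injectivity of the cosine transform (section~3.5 of~\cite{Schneider}). So $b$ determines $|z\cdot v|\mu$ for every $z$, and hence $\mu$. The converse in Theorem~\ref{main} was verified in the main text, so that theorem is proved.

We turn to Theorem~\ref{unique}. If $b$ is invariant under rotations then so is $\mu$, by the uniqueness just shown, and $\mu$ is $d$ times the uniform probability measure. Under (ii), the invariance of $b$ is immediate.

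Under (i), eq.~\eqref{xi} shows that $\xi(z,u)$ lies in the span of $z$ and $u$. It is also a subgradient of the convex function $b(z,\cdot)$ at $u$. Let $u$ move along a smooth curve on $S$ at a constant angle $\theta\in(0,\pi)$ from $z$. Along the curve $b$ is Lipschitz, and wherever it is differentiable its derivative is $\xi\cdot\dot u=0$, since $\dot u$ is perpendicular to both $z$ and $u$. For $d\geq3$ the directions at angle $\theta$ from $z$ form a connected sphere, so $b(z,u)$ takes a single value $b_\theta(z)$ on it. Because $b$ is symmetric, $b_\theta(z)=b_\theta(u)$ whenever $z$ and $u$ are at angle $\theta$. Any two sufficiently close directions are both at angle $\theta$ from some third direction, so $b_\theta$ is locally constant, and hence constant. Thus $b$ depends only on the angle, and $\mu$ is uniform. Only the requirement that the outcome for three citizens lie in their affine hull was used.

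For the second equality in \eqref{os}, extend $m_f$ to $\R^d$ by homogeneity. It is piecewise linear, with gradient $x_i$ where citizen $i$ is the median. The divergence theorem on the unit ball gives
\[
d\int_Sv\,m_f(v)\,dv=\int_S\nabla m_f\,dv=\sum_i\pi_ix_i .
\]
The same computation applies to $\frac12(m_f^-+m_f^+)$, whose gradient is an average of two opinions. So the midpoint rule with uniform $\mu$, which clearly commutes with rotations, always lies in the convex hull.

Finally, if $N$ is odd and the opinions are distinct, the median citizen is unique for almost every $v$. Differentiating under the integral shows that $r_i$ is $d$ times the integral of $vv^{\mathsf T}$ over the directions in which $i$ is the median. Its trace is $d\,\pi_i$, as in the example of Ref.~\cite{SB}. This completes the proof of Theorem~\ref{unique}.

\section{Supplementary Text}

\subsection{The role of each assumption}
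\label{assumptions}

The mean has no negative representation but is not majoritarian. The geometric median, with the midpoint chosen when it is not unique, is majoritarian but has negative representation by Theorem~\ref{unique}. Both satisfy \eqref{invar}, commute with rotations, and lie in the convex hull. In the plane, the issue-by-issue median of an odd electorate also lies in the convex hull~\cite{PSS}, which is why case (i) of Theorem~\ref{unique} is stated for $d\geq3$.

Replication invariance cannot be omitted. Start from the midpoint rule $y$ with uniform $\mu$. For three citizens only, add $\epsilon\chi\,(\bar x-y)$, where $\bar x$ is the mean and $0\leq\chi\leq1$ is a smooth symmetric function of the three side lengths, supported near $(1,1,1)$. On the support of $\chi$, the rule $y$ is smooth and each $r_i$ is uniformly positive definite. For small $\epsilon>0$ the modified rule therefore still satisfies \eqref{nonneg}. It is majoritarian, commutes with translations and rotations, and lies in the convex hull, but it is not given by \eqref{os}. The conclusion for a triangle thus depends on how the election treats large electorates.

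The majority condition can be replaced by a robustness condition. Suppose that the election commutes with dilations and that no strict minority can move the outcome arbitrarily far. If a strict majority is at the origin, multiplying the other opinions by $R$ multiplies the outcome by $R$, so the outcome must be $0$. Such an election is therefore majoritarian. In statistical terms, on samples of odd size the projection median is the only location estimator that depends only on the empirical distribution, commutes with similarities, satisfies \eqref{nonneg}, and cannot be broken down by fewer than half of the observations.

\subsection{A brief review of related characterizations}
\label{review}

The description of an election as a functional of the opinion distribution, the definition of representation, and its link with the Owen-Shapley index are due to Siegenfeld and Bar-Yam~\cite{SB}. Owen and Shapley~\cite{OS} showed that in the plane the index-weighted average of the opinions is the strong point, the position that is beaten by the smallest area of alternatives. The projection median was introduced in the plane by Durocher and Kirkpatrick~\cite{DK} and studied in $\R^d$ by Basu, Bhattacharya and Talukdar~\cite{BBT}. Its expression as a weighted average of the data appears in~\cite{DLS}, so the second equality in \eqref{os} is not new. Peters and Zarzuelo~\cite{PZ} axiomatized the planar Owen-Shapley index as a function of spatial voting games, using a transfer axiom that relates the indices of different games. Our hypotheses concern outcomes, and additivity over axes is a conclusion.

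Most characterizations of multidimensional medians rest on strategyproofness. Following Moulin's result on the line~\cite{Moulin}, Kim and Roush~\cite{KR} and Peters, van der Stel and Storcken~\cite{PSS} obtained coordinate-wise medians in the Euclidean plane. Jia~\cite{Jia} recently showed, in every dimension and for a fixed population, that anonymous, unanimous, translationally invariant strategyproof rules with bounded individual influence are coordinate-wise order statistics in one orthonormal frame. Adding the incentive inequalities for two opinions $x$ and $x+c$, written with squared distances, gives exactly \eqref{nonneg}, the familiar two-point monotonicity condition of mechanism design~\cite{Rochet}. Condition \eqref{nonneg} is strictly weaker than strategyproofness, since the projection median satisfies it and is not strategyproof~\cite{Barak}. Theorem~\ref{main} uses only this weaker condition, together with the majority condition and \eqref{invar}.

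Other notions of monotonicity select other rules. Brady and Chambers~\cite{BC} gave a spatial analogue of May's theorem in which Maskin monotonicity, anonymity and neutrality characterize the geometric median for three agents. Monotonicity in the componentwise order, combined with invariance under translations and orthogonal maps, leaves only weighted means~\cite{GPD}.

Several tools in the proof are adaptations of classical ones. Estimate \eqref{three} is an elementary form of the Zygmund regularity of vector fields with bounded strain~\cite{Reimann}. The exchange of indices in \eqref{swap} has the structure of John's ultrahyperbolic equations~\cite{John}, which suggested the decomposition into axes. The operator $H$ is the odd part of the hemispherical transform, whose invertibility on odd functions is well known~\cite{Rubin}.

\end{document}
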